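# The Limit of Ordered Knowledge Compilation: Conditional Optimality of Tensor Trains for Conjunction and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trains are more succinct than ordered binary decision diagrams (OBDDs), yet they keep the polytime operations that OBDDs have on the knowledge compilation map. We ask whether a further gain of this kind is possible. Consider any language that is at least as succinct as OBDDs over a fixed order and supports conditioning, bounded conjunction, model counting, and order-preserving renaming. Assuming a circuit lower bound for counting $k$-cliques, we prove that tensor trains with entries in $\{-1,0,1\}$ simulate every such language with polynomial overhead. When operations may use advice, this statement is equivalent to the assumption. Under the strong exponential time hypothesis, we also obtain an exact bound: among width measures that multiply across conjuncts and bound the time for counting, tensor train rank is the smallest on every function. The first result extends to variable trees and tree tensor networks. If counting is weakened to consistency checking, no most succinct language exists unless 3-SAT has subexponential circuits.

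## Introduction

Knowledge compilation translates a Boolean function into a representation on which reasoning is cheap. The usual way to choose a target language is to list the operations an application needs and then take the most succinct language supporting them (Darwiche and Marquis 2002). This choice is made among the languages known at the time, so a new language can overturn it.

Onaka et al. (2025) gave such a language. They showed that ordered tensor trains, TT$_<$, are exponentially more succinct than OBDD$_<$ and support the same operations of the knowledge compilation map. In particular, two tensor trains can be conjoined and their models counted in polytime. It is natural to look for another language that improves on TT$_<$ in the same way.

This study proves that, under a hardness assumption, there is none among the languages that depend only on the relative order of the variables. We assume nothing about the syntax of a language. A representation may be a circuit, a tensor network, or any other string.

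Our main results are as follows. First, suppose that a language is at least as succinct as OBDD$_<$ and supports conditioning, bounded conjunction, counting, and order-preserving renaming. If counting cliques is hard for circuits, then TT$_<$ is at least as succinct as that language. Second, the assumption cannot be weakened: if it fails, we construct a strictly more succinct language that supports all the operations, using advice only for counting. Third, under the strong exponential time hypothesis (SETH), tensor train rank is the least possible factor by which a constraint multiplies the cost of counting along an order. This last bound holds for each individual function and has no polynomial loss.

We also prove a version of the first result for variable trees. Finally, assuming that 3-SAT has no subexponential circuits, we show that an optimal language ceases to exist when consistency checking replaces counting.

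## Related Works

Linear algebra has been used to extend OBDDs and automata several times. Examples are parity OBDDs (Gergov and Meinel 1996; Waack 1997), image-binary automata (Kiefer and Widdershoven 2021), and TT$_<$. Capelli et al. (2026) extended OBDDs to tree decision diagrams (TDDs). Subsequently, de Colnet and Szeider (2026) showed that tree tensor networks are exponentially more succinct than TDDs while retaining conjunction and counting.

These studies compare particular languages, as do the communication complexity lower bounds of Bova et al. (2016) and Vinall-Smeeth (2024). Those lower bounds extract a decomposition from the syntax of a circuit. We derive a rank bound from the supported operations instead.

The closest technique is that of Curticapean, Lindzey, and Nederlof (2018). To prove a lower bound for counting Hamiltonian cycles, they transmit information through a nonsingular submatrix and decode it with weights taken from its inverse. We use their idea in Theorems 1 and 3. Theorem 3 also uses the propagation scheme of Lokshtanov, Marx, and Saurabh (2011). Groenland et al. (2022) used rank to obtain tight cutwidth bounds for specific counting problems.

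Several other ingredients are borrowed. Lemma 1 applies the subset-sum argument of Hambardzumyan, Lovett, and Shirley (2025) at every cut. Supplying an instance through selector variables is standard in compilability arguments (Selman and Kautz 1996). The language in Theorem 2 resembles branching programs with a few repeated tests (Sieling 1996). Theorem 5 uses the representation of OR by Barrington, Beigel, and Rudich (1994).

## Preliminaries

We fix the order $x_1<x_2<\cdots$, write $[n]=\{1,\dots,n\}$, and take logarithms to base 2.

**Tensor train:** Let $f$ be a Boolean function of $m$ variables, listed in increasing order. A tensor train for $f$ consists of *cores* $\mathcal A_i$ of size $r_i\times2\times r_{i+1}$, with $r_1=r_{m+1}=1$, such that
$$f(a_1,\dots,a_m)=\mathcal A_1(\cdot,a_1,\cdot)\cdots\mathcal A_m(\cdot,a_m,\cdot).$$
The matrices $\mathcal A_i(\cdot,a,\cdot)$ are *slices*, and an index shared by adjacent cores is a *bond*. The rank of the train is $\max_i r_i$. In TT$_<$, all cores must be *ternary*, that is, have entries in $\{-1,0,1\}$.

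For a partition $(X,Y)$ of the variables, the *unfolding* of $f$ is the matrix $(f(a,a'))$ indexed by assignments $a$ to $X$ and $a'$ to $Y$. A *cut* is a partition in which $X$ is a prefix of the order. Let $\rho(f)$ be the largest rank over $\mathbb Q$ of an unfolding at a cut, with $\rho(0)=1$. The minimum rank of a tensor train for $f$ with rational cores is $\rho(f)$ (Nisan 1991; Oseledets 2011).

**Knowledge compilation map:** A *language* is a set of binary strings. Each string $\alpha$ lists a finite set of variables and denotes a Boolean function $f_\alpha$ of them. Its size $|\alpha|$ is its length. A language $L$ is *at least as succinct* as $L'$ if every $\alpha\in L'$ has an equivalent in $L$ of size polynomial in $|\alpha|$. It is *more succinct* if, in addition, the converse fails. Dummy variables change a model count by a known power of two, and we ignore them.

We write CD for conditioning on a term, $\wedge$BC for conjoining two representations, $\neg$C for negation, CO for consistency, and CT for model counting. The *OBDD operations* are these five together with VA, CE, IM, EQ, SE, ME, $\vee$BC, and SFO, as defined by Darwiche and Marquis (2002). The latter eight reduce to CD, $\wedge$BC, $\neg$C, and CO.

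We use one further transformation. Given $\alpha$ and a strictly increasing map on its variables, *order-preserving renaming* (RN) returns a representation of the renamed function. For OBDD$_<$ and TT$_<$, it only changes labels.

**Definition 1.** A *counting language* is a language that is at least as succinct as OBDD$_<$ and supports CD, $\wedge$BC, CT, and RN in polytime. In a *non-uniform counting language*, the algorithms may use polynomial advice depending on the input length.

By the results of Onaka et al. (2025), TT$_<$ is a counting language.

**Hardness assumptions:** Let $\kappa_k(N)$ be the minimum size of a Boolean circuit that counts the $k$-cliques of an $N$-vertex graph from its adjacency matrix.

**Definition 2.** The *clique hypothesis* (CH) states that for every $c$ there is a $k\ge2$ such that, for all sufficiently large $N$, some $N'\in[N,N^k]$ satisfies $\kappa_k(N')>(N')^c$.

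CH is a circuit version of $\mathrm{FPT}\ne\#\mathrm W[1]$ (Flum and Grohe 2004) in which the hard sizes are not too sparse. It holds if, for some $\delta>0$, 3-SAT with $m$ clauses needs circuits of size $2^{\delta m}$ for all large $m$.

This implication is the usual grouping argument (Chen et al. 2006). Split $m=k\lfloor\log_7(N/k)\rfloor$ clauses into $k$ equal groups. A vertex chooses one of the seven satisfying patterns for each clause of a group. Vertices from different groups are adjacent when their choices are jointly consistent. The graph has at most $N$ vertices and has a $k$-clique exactly when the formula is satisfiable. Hence $\kappa_k(N)+N^2m^{O(1)}\ge(N/7k)^{\delta k/3}$.

From SETH (Impagliazzo and Paturi 2001), we need only that CNF-SAT with $n$ variables and $m$ clauses has no $2^{(1-\varepsilon)n}(n+m)^{O(1)}$-time algorithm for any $\varepsilon>0$.

## Main Results

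**Theorem 1.** Assume CH. Then TT$_<$ is at least as succinct as every counting language, including every non-uniform one.

Thus, under CH, a superpolynomial lower bound on the rank at one cut is a superpolynomial lower bound for all counting languages. The next theorem shows that the conclusion of Theorem 1 is equivalent to CH.

**Theorem 2.** If CH fails, some non-uniform counting language is more succinct than TT$_<$ and supports all OBDD operations with advice. If counting $k$-cliques is fixed-parameter tractable, such a language exists without advice.

The polynomial in Theorem 1 depends on the language. To obtain an exact bound, we measure how much a single constraint adds to the cost of counting.

Let $\Gamma$ be a finite set of Boolean functions. An *ordered $\Gamma$-formula* is a conjunction of constraints $g(x_{i_1},\dots,x_{i_m})$ with $g\in\Gamma$ and $i_1<\dots<i_m$. Such a constraint *spans* position $t$ if $i_1\le t<i_m$.

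**Definition 3.** Let $w$ assign a real number $w(g)\ge1$ to every Boolean function. The *load* of an ordered formula $\Phi$ is
$$\operatorname{load}_w(\Phi)=\max_t\prod_{\text{constraints }g\text{ spanning }t}w(g).$$
We call $w$ a *counting width* if, for every finite $\Gamma$, some algorithm counts the models of ordered $\Gamma$-formulas in time $\operatorname{load}_w(\Phi)\,|\Phi|^{O(1)}$.

OBDD width is an example, by the product construction.

**Theorem 3.** The rank $\rho$ is a counting width. Assuming SETH, every counting width $w$ satisfies $w(f)\ge\rho(f)$ for every Boolean function $f$.

Languages such as TDDs follow a *vtree*, a rooted ordered full binary tree whose leaves are distinct variables. The unfolding at a node separates the leaves below it from the rest. A vtree $T$ *embeds* in $T'$ if, up to renaming, it arises by restricting $T'$ to some of its leaves and suppressing nodes with one child.

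**Definition 4.** In a *tree counting language*, each representation includes a vtree over its variables, and the following conditions hold.

1. A function with at most $w$ distinct rows in its unfolding at each node of $T$ has a representation over $T$ of size polynomial in $|T|+w$.
2. CD, CT, and conjunction over a common vtree take polytime.
3. Given an embedding of $T$ in $T'$, a representation over $T$ can be transferred to $T'$ in polytime.

The first condition asks for the succinctness of TDDs.

**Theorem 4.** Assume CH. Every representation in a tree counting language has an equivalent tree tensor network over the same vtree with polynomially many rational entries.

For a prime $p$, let TT$^{(p)}_<$ consist of the tensor trains over $\mathbb F_p$ that follow $<$ and take only the values 0 and 1.

**Theorem 5.** Both TT$^{(2)}_<$ and TT$^{(3)}_<$ are at least as succinct as TT$_<$, and they support RN and all OBDD operations other than CT. Unless 3-SAT with $m$ clauses has circuits of size $2^{O(\sqrt m\log m)}$, no language supporting CD, $\wedge$BC, and CO is at least as succinct as both.

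Table 1 summarizes the results.

| Class | Optimum | Assumption |
|---|---|---|
| Counting languages | TT$_<$, up to a polynomial | CH |
| Counting widths | Tensor train rank, exactly | SETH |
| Tree counting languages | Tree tensor networks, up to a polynomial | CH |
| Definition 1 with CO in place of CT | None | No subexponential circuits for 3-SAT |

*Table 1: Optimal representations and the assumptions used.*

## Proofs

### High-Level Ideas

Suppose that a short representation has an unfolding with a nonsingular $N\times N$ submatrix $M$. Each renamed copy links two distant blocks of variables. An OBDD of size $N^{O(1)}$ can apply $M^{-1}$ at one end, modulo a prime, so that the link transmits an element of $[N]$. With $k(k-1)$ links, we can count $k$-cliques.

The order of the conjunctions matters, because each use of $\wedge$BC may raise the size to a fixed power. We first conjoin the short copies, keeping the result below size $N$. The large OBDD enters in one final conjunction. The resulting exponent is therefore independent of $k$, which contradicts CH.

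For Theorem 2, we reverse this reasoning. A fast clique counter allows a tensor train to read superlogarithmically many variables out of order. For Theorem 3, we pass a truth assignment from clause to clause through links made of one fixed function. The proofs of Theorems 4 and 5 are in the Appendix.

### Proof of Theorem 1

We first show that a rank bound suffices despite the ternary restriction.

**Lemma 1.** A Boolean function $f$ with $\rho(f)=r$ has a TT$_<$ representation of rank $O(r\log(r+1))$.

*Proof.* The zero function is immediate, so assume $f\ne0$. For $0\le i\le m$, let $F_i$ be the set of nonzero functions obtained by fixing the first $i$ variables. Choose an inclusion-maximal $G_i\subseteq F_i$ whose subset sums are pairwise distinct. Then $G_0=\{f\}$ and $G_m=\{1\}$.

The span of $F_i$ has dimension at most $r$, so its members are determined by their values on some set of at most $r$ assignments. Each subset sum of $G_i$ takes values in $\{0,\dots,|G_i|\}$. Hence $2^{|G_i|}\le(|G_i|+1)^r$, and $|G_i|=O(r\log(r+1))$.

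If $h\in F_i\setminus G_i$, two distinct subsets of $G_i\cup\{h\}$ have equal sums. After their common members are removed, exactly one contains $h$. Thus every member of $F_i\cup\{0\}$ is a ternary combination of $G_i$.

For $g\in G_{i-1}$ and $a\in\{0,1\}$, we can therefore choose ternary coefficients with
$$g(a,\cdot)=\sum_{g'\in G_i}\mathcal A_i(g,a,g')\,g'.$$
Substituting these identities for $i=1,\dots,m$ shows that the cores $\mathcal A_i$ represent $f$. ∎

**Lemma 2.** For every non-uniform counting language $L$, there are a constant $c$ and integers $d_2,d_3,\dots$ with the following property. If $k\ge2$, $\alpha\in L$, $s=|\alpha|\ge2$, and $s^{d_k}\le N\le\rho(f_\alpha)$, then $\kappa_k(N)\le N^c$.

*Proof.* We choose $d_k$ large enough that $N\ge s^{d_k}$ forces $N$ to exceed $s$, $k$, and any absolute constant needed below. In this proof, the exponent in $N^{O(1)}$ depends only on $L$.

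Write $f=f_\alpha$, and take a cut $(X,Y)$ of rank at least $N$. Choose assignments $a_1,\dots,a_N$ to $X$ and $a'_1,\dots,a'_N$ to $Y$ such that $M=(f(a_i,a'_j))$ is nonsingular. The assignments in each list are distinct. Let $P$ be the least power of two with $P\ge N^3$.

**Variables:** For each ordered pair of distinct $u,v\in[k]$, introduce copies $X_{uv}$ of $X$ and $Y_{uv}$ of $Y$. For each $u<v$, introduce a block $Z_{uv}$ of $\log P$ bits and a block of selector variables
$$S_{uv}[j,j',z]\qquad(j,j'\in[N],\ 0\le z<P).$$
Place all $X$-blocks first, grouped by their first index. Then, for each $u<v$ in turn, place $Y_{uv},Y_{vu},Z_{uv},S_{uv}$.

**The copies:** Define
$$F=\bigwedge_{u\ne v}f(X_{uv},Y_{uv}).$$
Each conjunct is an order-preserving renaming of $f$.

First omit the $Z$- and $S$-blocks, and place the others consecutively among $x_1,\dots,x_{k^2s}$. Fewer than $k^2$ applications each of RN and $\wedge$BC represent $F$ in size at most $s^{d_k}\le N$, for a suitable $d_k$ depending only on $L$ and $k$. The complete layout has $N^{O(1)}$ variables. One more application of RN therefore moves $F$ to its intended positions in size $N^{O(1)}$.

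**The OBDD:** Let $D$ be the conjunction of the following conditions.

1. For each $u$, there is an $i\in[N]$ such that $X_{uv}=a_i$ for all $v\ne u$.
2. For each $u<v$, there are $j,j'\in[N]$ such that $Y_{uv}=a'_j$, $Y_{vu}=a'_{j'}$, and $S_{uv}[j,j',Z_{uv}]=1$.

A condition of the first kind accepts $N$ words of length at most $ks$. It has an ordered decision tree with at most $Nks$ tests. A condition of the second kind recognizes one of $N^2P$ words and then tests one selector. It has an ordered decision tree with at most $N^2P(2s+\log P+1)$ tests.

The conditions occupy disjoint intervals of the order. Connecting their trees in sequence gives an OBDD for $D$ of size $N^{O(1)}$. Hence $D$ has a representation in $L$ of size $N^{O(1)}$. One application of $\wedge$BC gives a representation $\eta$ of $F\wedge D$ of size $N^{O(1)}$.

**Counting cliques:** Let $A$ be the adjacency matrix of a graph on $[N]$, and let $p\le P$ be a prime not dividing $\det M$. Compute
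$$W=M^{-1}A(M^{-1})^{\top}\pmod p,$$
with entries in $\{0,\dots,p-1\}$. Condition $\eta$ by setting $S_{uv}[j,j',z]=1$ exactly when $z<W(j,j')$. The number of satisfying assignments to the remaining variables is
$$\sum_{i_1,\dots,i_k\in[N]}\ \prod_{u<v}\ \sum_{j,j'\in[N]}M(i_u,j)\,W(j,j')\,M(i_v,j').$$
Since $MWM^\top\equiv A$, this number is congruent modulo $p$ to
$$Q=\sum_{i_1,\dots,i_k\in[N]}\ \prod_{u<v}A(i_u,i_v).$$
The diagonal of $A$ is zero, so $Q$ is $k!$ times the number of $k$-cliques. Also, $Q\le N^k\le N^N$.

Because $0<|\det M|\le N^N$, at most $N\log N$ primes divide $\det M$. For large $N$, there are more than $2N\log N$ primes up to $P$. The product of the usable primes therefore exceeds $N^N$, and Chinese remaindering recovers $Q$.

The string $\eta$ and the matrix $M$ do not depend on the graph. Given them and the advice for CD and CT, the procedure takes $N^{O(1)}$ time. Hard-wiring these data yields a circuit of size at most $N^c$, with $c$ independent of $k$. ∎

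*Proof of Theorem 1.* Take $c$ from Lemma 2 and the corresponding $k$ from CH. Let $\alpha\in L$ have size $s$. If $\rho(f_\alpha)\ge s^{kd_k}$, then Lemma 2 gives $\kappa_k(N)\le N^c$ throughout $[s^{d_k},s^{kd_k}]$. By CH, this is impossible for large $s$.

Thus $\rho(f_\alpha)$ is bounded by a polynomial in $s$. Since $f_\alpha$ has at most $s$ variables, Lemma 1 gives a TT$_<$ representation of polynomial size. ∎

### Proof of Theorem 2

Suppose that CH fails. Then there are a constant $c$ and integers $N_1<N_2<\cdots$ such that
$$\kappa_{6j^2}(N)\le N^c\qquad\text{for all }N\in[N_j,N_j^{6j^2}].\tag{1}$$
We may take each $N_j$ as large as we wish in terms of $j$. In particular, let $N_j\ge6j^2$. Define
$$\beta(S)=\max\Bigl(\{\log S\}\cup\bigl\{j\sqrt{\log N_j\,\log S}:N_j\le S\bigr\}\Bigr).$$
This function is nondecreasing and satisfies $\beta(S^4)\ge2\beta(S)$.

**The language:** A representation consists of a train of ternary cores, a variable for each core, and a set $E$ of *extra* cores. The variables of the cores outside $E$ must be strictly increasing. An extra core may read any variable, including one read elsewhere. The product of the selected slices must be 0 or 1 on every assignment. The string may be padded, and its length $S$ must satisfy $|E|\le\beta(S)$. Taking $E=\emptyset$ gives TT$_<$.

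**Transformations:** RN changes labels. CD replaces both slices of every affected core by the selected slice. Negation subtracts the train from the all-one train, using the same block construction as for TT$_<$. These operations add no extra cores, and we pad their outputs to at least the input length.

For $\wedge$BC, merge the two sequences of cores, preserving the order of each. Ordinary cores are merged by increasing variable, and two that read the same variable share a position. Each extra core receives its own position. Fill the missing positions of each train with cores whose slices are identity matrices, and take Kronecker products of corresponding slices.

The result is ternary and computes the conjunction. If both inputs have length at most $S$, it has at most $2\beta(S)$ extra cores. Padding it to length at least $S^4$ makes it a valid representation.

**Counting:** Let $V$ be the set of variables read by extra cores. At most $2|E|$ cores read variables of $V$. Every other variable occurs once and can be summed out by adding its two slices. If $|E|\le\log S$, we simply enumerate the assignments to $V$.

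Otherwise, $\beta(S)>\log S$. Let $j$ attain the maximum defining $\beta(S)$. Then
$$N_j\le S<N_j^{j^2}\qquad\text{and}\qquad |E|\le j\log S.$$
Divide the train into $k=6j^2$ consecutive, possibly empty, segments, each with at most $\lceil\log S\rceil$ cores reading $V$. For an assignment $\tau$ to the variables of $V$ in segment $i$, let $B_i(\tau)$ be the matrix product over that segment, with the other variables summed out. An empty segment gives an identity matrix. Each segment has at most $2S$ assignments $\tau$, so all these integer matrices are computable in polytime.

For a prime $p\le2S$, build a $k$-partite graph. Part $i$ contains a vertex $(\tau,q,q',z)$ for every assignment $\tau$, every pair $q,q'$ of left and right bond values, and every integer
$$0\le z<\bigl(B_i(\tau)(q,q')\bmod p\bigr).$$
Vertices in different parts are adjacent if their assignments agree on common variables and, when the parts are consecutive, their shared bond values agree. Expanding the matrix product shows that the number of $k$-cliques is congruent to the model count modulo $p$.

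The graph has at most $k\cdot2S\cdot S^2\cdot2S\le S^6$ vertices. Add isolated vertices to reach exactly $S^6$, which lies in the interval in (1). The circuit from (1) and the index $j$ depend only on $S$ and serve as advice. The model count is at most $2^S$, and the product of the primes up to $2S$ exceeds $2^S$ for large $S$. Chinese remaindering therefore implements CT. The remaining OBDD operations follow from CT, CD, $\wedge$BC, and $\neg$C.

**Separation:** Put $S=N_j$ and $b=\lfloor j\log S\rfloor\le\beta(S)$. Consider
$$\mathrm{EQ}_b=\bigwedge_{i=1}^b(x_i\leftrightarrow x_{b+i}).$$
Reading $x_{b+i}$ in an extra core immediately after $x_i$ gives a train of rank 2. Its unpadded length is $b^{O(1)}$, which is at most $S$ when $N_j$ is large enough. Thus $\mathrm{EQ}_b$ has a representation of length $S$.

Its middle unfolding is the identity matrix of order $2^b$. Every TT$_<$ for it consequently has size at least $2^b\ge S^j/2$. Since $j$ is arbitrary, the new language is more succinct than TT$_<$.

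**Removing advice:** Suppose that $k$-cliques can be counted in time $\phi(k)N^c$, with $\phi$ nondecreasing. Choose $N_j\ge\phi(6j^2)$ in the construction. In the counting algorithm, replace $j$ by $j'=\lceil|E|/\log S\rceil\le j$, which is computable from the input. Since $\phi(6j'^2)\le S$, the clique algorithm runs in time polynomial in $S$. ∎

### Proof of Theorem 3

**Proof that rank is a counting width:** For each $g\in\Gamma$, fix a rational tensor train of rank $\rho(g)$. Clear its denominators and record the resulting scalar factor. Scan the variables from left to right, maintaining the sum over their assignments as a vector in the tensor product of the current bond spaces.

For each value of the next variable, apply the corresponding slices one tensor factor at a time. Process constraints that end at this variable first and constraints that begin there last. Then add the two resulting vectors.

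Every intermediate vector has dimension at most $\operatorname{load}_\rho(\Phi)$. Each slice has constant size, so applying it takes a number of arithmetic operations linear in this bound. All integers have polynomially many bits. Dividing the final scalar by the recorded factors gives the model count within the required time.

**Proof that no counting width is smaller:** Suppose that $1\le w(f)<R=\rho(f)$. Let $M$ be an unfolding of rank $R$ at a cut $(X,Y)$. Choose $h$ such that $\ell=\lfloor h\log R\rfloor$ exceeds $h\log w(f)$. Then
$$w(f)^h=2^{(1-\varepsilon)\ell}\qquad\text{for some }\varepsilon>0.$$

The Kronecker power $M^{\otimes h}$ has a nonsingular submatrix $K$ of order $2^\ell$. Denote its rows by $a_u$, for $u\in\{0,1\}^\ell$, and its columns by $a'_j$. These are assignments to $h$ copies of $X$ and $Y$, respectively. Let $B$ be the integer adjugate of $K$, so that $KB=\Delta I$ with $\Delta\ne0$. All these objects are fixed.

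Take a CNF $\psi$ with $n$ variables and $m$ clauses. After adding fewer than $\ell$ dummy variables, divide its variables into $q=\lceil n/\ell\rceil$ groups of size $\ell$. For each $(t,i)\in[m]\times[q]$, create an interval of new variables, called a *cell*. Order the cells lexicographically. Cell $(t,i)$ contains:

- a word $u_{t,i}\in\{0,1\}^\ell$, a satisfaction bit, and a sign bit;
- $h$ copies of $X$, if $t<m$;
- $h$ copies of $Y$ and a counter $Z$ able to hold every $|B(j,u)|$, if $t>1$.

For $t<m$, connect the $X$-blocks of cell $(t,i)$ to the $Y$-blocks of cell $(t+1,i)$ by $h$ copies of $f$. These copies respect the order.

Each cell also has one local constraint on its own variables and the two bits of the preceding cell. For the first cell, those bits are taken to be 0. The constraint requires the following.

1. If $t<m$, the $X$-blocks equal $a_{u_{t,i}}$.
2. If $t>1$, the $Y$-blocks equal some $a'_j$, and $0\le Z<|B(j,u_{t,i})|$.
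3. The sign bit differs from the preceding sign bit exactly when $t>1$ and $B(j,u_{t,i})<0$.
4. The satisfaction bit is 1 exactly when assigning $u_{t,i}$ to group $i$ satisfies clause $t$, or when $i>1$ and the preceding satisfaction bit is 1. It must be 1 if $i=q$.

Fix the last sign bit to 0 or 1 in the last local constraint, obtaining formulas $\Phi_0$ and $\Phi_1$. The local constraints have bounded arity. Both formulas are therefore ordered $\Gamma$-formulas for a finite $\Gamma$ independent of $\psi$.

Write $\mathbf u_t=(u_{t,1},\dots,u_{t,q})$. Summing over all other variables gives
$$\#\Phi_0-\#\Phi_1=\sum_{\substack{\mathbf u_1,\dots,\mathbf u_m\\ \mathbf u_t\text{ satisfies clause }t}}\ \prod_{t=2}^m\prod_{i=1}^q(KB)(u_{t-1,i},u_{t,i})=\Delta^{q(m-1)}\,\#\psi.$$
The last equality holds because a term vanishes unless all $\mathbf u_t$ coincide.

Each local constraint lies in two consecutive cells, so at most two of them span any position. Each bundle of $h$ copies of $f$ joins cells at distance $q$, so at most $q+1$ bundles meet any position. Consequently, both formulas have load
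$$O\bigl(w(f)^{(q+1)h}\bigr)=O\bigl(2^{(1-\varepsilon)n}\bigr).$$
They have polynomial length. If $w$ were a counting width, we could decide $\psi$ in time $2^{(1-\varepsilon)n}(n+m)^{O(1)}$, contradicting SETH. ∎

## Discussion

Theorem 1 tells a designer what must be given up, under CH, to improve on TT$_<$. The function $\mathrm{EQ}_b$, which has rank $2^b$, illustrates two options. OBDDs with freely chosen orders represent it compactly and meet every condition of Definition 1 except $\wedge$BC. Systems of linear equations over $\mathbb F_2$ represent it compactly and support all four operations, but they do not simulate OBDD$_<$.

RN cannot be omitted either. Divide the variables into consecutive runs of lengths $2,4,6,\dots$, and let $<'$ interleave the two halves of each run. Every prefix of $<'$ is the union of a prefix and an interval of $<$. Separating it from its complement cuts at most three bonds of a train following $<$, so rank $r$ becomes at most $r^3$. By Lemma 1, TT$_{<'}$ is at least as succinct as TT$_<$. It is more succinct because it compares the halves of a run with rank 2. RN excludes such gains, which depend on the absolute positions of variables.

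Our optimality results are conditional, and Theorem 2 shows that an unconditional proof of Theorem 1 would establish CH. Lemma 1 is unconditional and shows that the ternary restriction of Onaka et al. costs at most a logarithmic factor in rank. We do not know whether that factor is necessary. Hambardzumyan, Lovett, and Shirley (2025) ask the corresponding question for matrices.

## Conclusion

We studied how far the improvement from OBDDs to tensor trains can be continued. Under CH, TT$_<$ is a most succinct language among those that simulate OBDD$_<$ and support conditioning, bounded conjunction, counting, and order-preserving renaming. With advice allowed, this property is equivalent to CH. Under SETH, tensor train rank is exactly the least counting width. It remains open to describe the languages with conjunction and counting that do not simulate OBDDs.

## Appendix: Full Proofs

### Proof of Theorem 4

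We prove Lemma 2 with the cut replaced by a node $z$ of the vtree $T$ of $\alpha$. Let $X$ be the leaves below $z$ and $Y$ the remaining leaves, and suppose that this unfolding has rank at least $N\ge2$. Let $C$ be $T$ with the subtree at $z$ replaced by a hole. We use the same blocks and the same functions $F$ and $D$ as before.

Construct a vtree $T'$ by processing the blocks in their previous order.

1. Give each $X$-block a copy of the subtree at $z$, and join these copies successively under new roots.
2. For each $Y$-block, insert the current tree into the hole of a new copy of $C$.
3. For each variable in a $Z$- or $S$-block, join its leaf to the current tree under a new root.

Let $T''$ be the restriction of $T'$ to the $X$- and $Y$-blocks, with its variables renamed into $x_1,\dots,x_{k^2s}$. Each pair $(X_{uv},Y_{uv})$ gives an embedding of $T$ in $T''$. Conditions 2 and 3 of Definition 4 therefore represent $F$ over $T''$ in size at most $s^{d_k}\le N$. One further embedding represents it over $T'$ in size $N^{O(1)}$.

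We next bound the number of distinct rows of $D$ at a node of $T'$. Its set of leaves has one of two forms.

- It is a single variable or a subset of one $X$- or $Y$-block. In the latter case, an assignment agreeing with none of the $N$ permitted patterns gives the zero row. In both cases there are at most $N+1$ distinct rows.
- It is a prefix of the order, possibly after permuting the variables inside one $Y$-block. The OBDD construction for $D$ works for any order inside these blocks. Each distinct row at a prefix is computed by a node of that OBDD, so there are $N^{O(1)}$ rows.

Condition 1 now represents $D$ over $T'$ in size $N^{O(1)}$. One conjunction, followed by the counting argument of Lemma 2, gives $\kappa_k(N)\le N^c$ with $c$ independent of $k$.

As in the proof of Theorem 1, CH implies that the rank at every node of $T$ is polynomial in $|\alpha|$. A nonzero function of $m$ variables whose unfoldings at the nodes of $T$ have rank at most $r$ has a tree tensor network over $T$ with $O(mr^3)$ rational entries (de Colnet and Szeider 2026, Proposition 3.1). The zero function is immediate. ∎

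### Proof of Theorem 5

Reducing a TT$_<$ modulo $p$ gives an equivalent TT$^{(p)}_<$. The constructions for RN, CD, $\wedge$BC, and $\neg$C work over $\mathbb F_p$. For CO, maintain a basis of the span of the vectors
$$\mathcal A_1(\cdot,a_1,\cdot)\cdots\mathcal A_i(\cdot,a_i,\cdot).$$
The next basis is obtained by multiplying by both slices and applying Gaussian elimination. The function is consistent exactly when the last span is nonzero. This proves the first statement.

For the second, take $3m$ variables and a selector $s_C$ for each clause $C$ of at most three literals over them. The indicator $t_C$ that $s_C=1$ and $C$ is false is a polynomial of degree at most 4. Let $v=\sum_Ct_C$, summed over the integers.

For $p\in\{2,3\}$, let $q_p$ be the least power of $p$ exceeding $\sqrt m$, and define
$$g_p=\sum_{i=0}^{q_p-1}(-1)^i\binom vi\pmod p.$$
If $v=0$, the sum is 1. Otherwise it equals $(-1)^{q_p-1}\binom{v-1}{q_p-1}$. By Lucas's theorem, $g_p$ is therefore 1 when $q_p$ divides $v$ and 0 otherwise.

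The quantity $\binom vi$ is the elementary symmetric polynomial of degree $i$ in the $t_C$. Thus $g_p$ has degree $O(\sqrt m)$ in $O(m^3)$ Boolean variables and is a linear combination of $2^{O(\sqrt m\log m)}$ monomials. Each monomial has a train of rank 1. Hence $g_p$ has a TT$^{(p)}_<$ representation of size $2^{O(\sqrt m\log m)}$.

Suppose that $L$ is at least as succinct as both languages and supports CD, $\wedge$BC, and CO. Then $L$ represents $g_2\wedge g_3$ in size $2^{O(\sqrt m\log m)}$. Hard-wire this representation into a circuit. Given a 3-CNF with $m$ clauses, rename its variables into the chosen ones and condition the selectors to describe it.

Now $0\le v\le m<q_2q_3$, so $g_2\wedge g_3$ holds exactly when $v=0$. Applying CO decides satisfiability with a circuit of size $2^{O(\sqrt m\log m)}$. ∎
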